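# Multi-Model Dispatching Beats Every Single-Model Method: Tight Round Bounds for Federated Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most Federated Learning (FL) methods are *one-to-multi*: in each round, all clients receive the same global model. FedCross is *multi-to-multi*: different clients receive different middleware models, at the same communication cost. We determine how much this freedom is worth for least squares. Suppose that there are $K$ clients, that no client has much more curvature than the average, and that the global loss is well conditioned outside $k$ flat directions. If the server may dispatch $M\le K$ distinct models per round, the optimal number of rounds in high dimension is $\widetilde\Theta(1+k/M)$. The upper bound uses stateless clients that only return gradients. The lower bound covers every randomized method, with arbitrary local computation, client memory and message encoding. We also give a family of problems that a multi-to-multi method solves in two rounds, while every one-to-multi method with the same message lengths needs $\Omega(K)$ rounds. No problem admits a larger ratio, up to a constant.

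## I. Introduction

Federated Learning (FL) trains a model on data that remain with the clients, and its main cost is the number of communication rounds. FedAvg [2], FedProx [3] and SCAFFOLD [4] differ in their local training and aggregation rules, but in all of them the server sends the same message to every participant. Hu et al. [1] argued that this one-to-multi scheme is itself a bottleneck. Their method, FedCross, shuffles several middleware models among the clients and fuses them on the server. It outperforms single-model baselines in experiments without lengthening any message.

However, the convergence rate stated in [1] is essentially that of FedAvg, and experiments cannot exclude a better single-model method. Such a method has many options. Its server can superimpose or compress several models into one message. Its clients can perturb the model, keep their own states, and upload sketches of their Hessians. This leaves a basic question: *can dispatching several models achieve something that no single-model method can, and how large can the gain be?*

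As a motivating example, consider a loss with a valley of $k$ nearly flat directions. One group of clients knows where the valley lies, and another group holds the data that determine its shape. A client of the second group cannot describe that shape concisely, because it does not know which directions matter. With $k$ middleware models, the server can probe all these directions at once. With one global model, it appears to need $k$ rounds. We prove that no encoding or local computation avoids this cost.

Our contributions are as follows.

- We design a multi-to-multi method, CrossPre, that removes the $k$ flattest directions from the condition number. It takes $\widetilde O(\sqrt{\kappa_0}\,(1+k/M+\rho k/K))$ rounds, where $\kappa_0$ is the condition number of the remaining directions and $\rho$ bounds each client's curvature relative to the average (Theorem 1).
- We prove that, in high dimension, every method needs $\widetilde\Omega(k/M+\rho k/K)$ rounds, already for constant $\kappa_0$ (Theorem 2). The dependence on $k$, $M$, $K$ and $\rho$ is therefore optimal up to logarithms.
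- We separate the two schemes by two rounds against $\Omega(K)$ rounds, and show that this ratio is the largest possible (Theorem 3).

Section II gives the setting and related work. Section III presents and analyzes CrossPre. Section IV proves the lower bound and the separation, and Section V concludes.

## II. Preliminaries and Related Work

### A. Preliminaries

Client $i\in\{1,\dots,K\}$ holds a regression dataset with loss
$$f_i(w)=\tfrac12w^\top H_iw-c_i^\top w+\text{const},\qquad w\in\mathbb R^d,\quad H_i\succeq0,\quad \|c_i\|\le1 .$$
Let $F$, $H$ and $\bar c$ be the averages of the $f_i$, $H_i$ and $c_i$, and let $F^\star=\min F$. Unmarked norms are Euclidean or spectral, and $\sigma_{\min}$ is the least singular value.

**Assumption II.1.** $\kappa^{-1}I\preceq H\preceq I$, and at most $k$ eigenvalues of $H$ are below $1/\kappa_0$. Here $1\le k<d$ and $1\le\kappa_0\le\kappa$.

**Assumption II.2.** $H_i\preceq\rho H$ for all $i$, where $1\le\rho\le K$.

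Assumption II.2 always holds with $\rho=K$. It also holds whenever each local Hessian is shared by at least $K/\rho$ clients. It allows singular local Hessians and local minimizers that are far apart.

An ***$M$-model method***, for $1\le M\le K$, proceeds in rounds. In each round, the server prepares at most $M$ messages of $bd$ bits and sends each client one of them or nothing. Each client then returns $b'd$ bits, where $b,b'\ge1$. All parties know the parameters, share random bits, and have unlimited memory and computation. The server sees every upload separately. The method has *accuracy* $\varepsilon\in(0,1]$ if, on every instance, the server's output satisfies $F(\hat w)-F^\star\le\varepsilon$ with probability at least $2/3$.

The case $M=1$ is the one-to-multi scheme, including any rule for selecting clients. Broadcasting a control variable with the model only doubles $b$. The case $M=K$ is the multi-to-multi scheme. The bandwidth of each link is the same for all $M$.

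### B. Related Work on FL Optimization

The relevant work falls into three categories.

*Multi-model methods* include FedCross [1] and layer-wise recombination [5]. Gruntkowska et al. [6] reduce the downlink cost under a similarity assumption by sending differently compressed messages to different workers. These works do not give a lower bound against all broadcast methods. The number of distinct messages per round has also been studied as a resource in the congested clique [7].

*Preconditioned methods* exploit similar local Hessians [8] or uploaded Hessian eigenvectors [9]. They broadcast their iterates, so Theorem 2 applies to them with $M=1$. CrossPre draws on three known ideas: deflating small eigenvalues [10], preconditioning by the covariance of an ensemble [11], and halving a ridge parameter in stages [12].

*Lower bounds* on rounds were proved by Arjevani and Shamir [13] under a span assumption. They asked for assumption-free bounds beyond one round. The downlink bounds in [6], [14] restrict the algorithms and compressors. The bounds in [15]–[17] count total bits and do not separate the two dispatching schemes. Braverman et al. [18] and Dereziński et al. [19] bound the number of matrix-vector queries needed to solve a linear system. From [18] we take the idea that an unexplored Gaussian block can make the whole matrix nearly singular. Hiding a problem in products $x^\top By$ and counting the two directions of communication separately follow [20], [21].

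The main new step in our lower bound is to find an unexplored Gaussian block when the messages are arbitrary functions of the data. We know of no earlier result that separates one-to-multi from multi-to-multi round complexity for convex minimization over all methods.

## III. Our CrossPre Approach

### A. Overview of CrossPre

The server maintains a preconditioner $P$ for $H+\lambda I$ and repeatedly halves $\lambda$. Each stage has three steps.

- **Step 1 (Model Generation):** The server draws $m$ random middleware models, each assigned to a small random team of clients.
- **Step 2 (Model Training):** The team's gradients stretch its model along the flat directions and damp it along the sharp ones.
- **Step 3 (Model Fusion):** The second moment of the trained models gives the next preconditioner.

Applying $P$ to a gradient combines the middleware models, weighted by their inner products with that gradient. As in FedCross, a global model is formed only at the end.

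### B. The CrossPre Algorithm

Let $L=\ln(2dK\kappa/\varepsilon)$ and let $C$ be a large absolute constant. Set
$$s=\min\{K,\lceil C\rho L\rceil\},\quad q=\min\{M,\lfloor K/s\rfloor\},\quad m=\lceil CkL\rceil,\quad t=2\kappa_0\ln d .$$

> **Algorithm 1: CrossPre**
>
> 1. Collect $\nabla f_i(0)=-c_i$ from all clients.
> 2. Shuffle the clients and form $q$ disjoint teams of size $s$. Assign the indices $1,\dots,m$ to the teams cyclically. Let $H^{(j)}$ be the average Hessian of the team of index $j$.
> 3. Set $\lambda\leftarrow1$ and $P\leftarrow I$.
> 4. While $\lambda>1/\kappa$:
>    - Set $\lambda\leftarrow\lambda/2$.
>    - For $j=1,\dots,m$, draw $g_j\sim\mathcal N(0,I)$ and compute
>      $$w_j=e^{-tH^{(j)}/2}\,P^{1/2}\big(P^{1/2}(H^{(j)}+\lambda I)P^{1/2}\big)^{-1/2}g_j .$$
>    - Set $P\leftarrow3\big(tI+\frac1m\sum_jw_jw_j^\top\big)$.
> 5. Return $\hat w=P^{1/2}(P^{1/2}HP^{1/2})^{-1}P^{1/2}\bar c$.

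No Hessian is transmitted. The matrix functions are applied through matrix-vector products, as described in Lemma III.2. To obtain $H^{(j)}v$, the server dispatches the model $v/\|v\|$ to the team, averages the returned gradients, adds the team's average $c_i$, and rescales. The $q$ teams work in parallel. Line 5 uses all clients as one team.

### C. Convergence Analysis

#### 1) Notations

Write $A_\lambda=H+\lambda I$ and $\Lambda=7+6t$. We maintain the invariant
$$A_\lambda^{-1}\preceq P\preceq\Lambda A_\lambda^{-1},\tag{1}$$
which holds in Line 3. Since $\lambda\ge1/(2\kappa)$, it implies $\|P\|\le2\Lambda\kappa=e^{O(L)}$.

All transmitted vectors have norm $O(K)$. Thus, for any constant $C'$, rounding to $O(L)$ bits per coordinate gives each product with a vector $v$ an error of at most $e^{-C'L}\|v\|$. This remains true when the matrix is multiplied by $P^{1/2}$ on both sides.

#### 2) Proofs of Key Lemmas

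**Lemma III.1.** *With probability at least $0.99$, we have $\frac12H\preceq H^{(j)}\preceq\frac32H$ for all $j$.*

*Proof.* This is trivial if $s=K$. Otherwise, the matrices $H^{-1/2}H_iH^{-1/2}$ lie between $0$ and $\rho I$ and have mean $I$. By the matrix Chernoff bound for sampling without replacement [22, Thm. 2.2], the mean of $s$ of them has an eigenvalue outside $[1/2,3/2]$ with probability at most $2de^{-s/(10\rho)}$. Take a union bound over the teams. ∎

**Lemma III.2.** *Let $0\preceq T\preceq\Gamma I$ with $\Gamma\ge1$, and let $0<\zeta\le1/2$. Let $\psi$ be analytic with $|\psi|\le8$ on $\operatorname{Re}z\ge-1/8$. Then $\psi(T)v$ can be computed to error $\zeta\|v\|$ from $n=O(\sqrt\Gamma\ln(\Gamma/\zeta))$ products $Tu$, each with error at most $\eta\|u\|$, where $\eta=\zeta/(512n^3)$.*

*Proof.* Put $\theta=1/(2\sqrt\Gamma)$. The Bernstein ellipse of $[0,\Gamma]$ with parameter $e^\theta$ has leftmost point $-\frac\Gamma2(\cosh\theta-1)\ge-\frac18$. Hence the $i$-th Chebyshev coefficient of $\psi$ has modulus at most $16e^{-i\theta}$ [23, Thm. 8.1]. Truncation at a degree $n$ of the stated order costs at most $\zeta/2$.

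With $S=2T/\Gamma-I$, compute $v_0=v$, $v_1=Sv$ and $v_{i+1}=2Sv_i-v_{i-1}$. While $\|v_i\|\le2\|v\|$, each step adds an error of at most $8\eta\|v\|$. That error is propagated by a Chebyshev polynomial of the second kind in $S$, whose norm is at most $n$. By induction, every $v_i$ has error at most $8n^2\eta\|v\|\le\|v\|$. Summing against the coefficients costs at most $256n^3\eta\|v\|=\zeta\|v\|/2$. ∎

**Lemma III.3.** *Let $\xi_j\sim\mathcal N(0,S_j)$, $j\le m$, be independent, with $S_j\preceq2I$ and $\operatorname{tr}S_j\le\tau$. Then*
$$\Pr\Big[\Big\|\frac1m\sum_j(\xi_j\xi_j^\top-S_j)\Big\|\ge\frac14\Big]\le2d\,e^{-m/(1024\tau)} .$$

*Proof.* Minkowski's inequality gives $\mathbb E\|\xi_j\|^{2i}\le2^ii!\,\tau^i$. For a unit vector $v$, we also have $\mathbb E\langle v,\xi_j\rangle^{2i}\le2^ii!\,2^i$. Hölder's inequality then gives $\mathbb E(\xi_j\xi_j^\top)^i\preceq2^{i+1}i!\,\tau^{i-1}I$. Sum the exponential series and use $\log W\preceq W-I$. For $|\theta|\le1/(4\tau)$, this yields
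$$\log\mathbb Ee^{\theta\xi_j\xi_j^\top}\preceq\theta S_j+16\theta^2\tau I .$$
For independent symmetric matrices $W_j$ and $\theta>0$, [24, Thm. 3.6] states that
$$\Pr\Big[\lambda_{\max}\Big(\sum_j W_j\Big)\ge x\Big]\le e^{-\theta x}\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{\theta W_j}\Big).$$
Apply this to the summands $\pm\xi_j\xi_j^\top$ and the deterministic summand $\mp\sum_jS_j$, with $x=m/4$ and $\theta=1/(128\tau)$. ∎

**Lemma III.4.** *On the event of Lemma III.1, each stage preserves (1) with probability at least $1-e^{-5L}$. It uses $O(\sqrt{\kappa_0}L^{3/2})$ products per middleware model.*

*Proof.* Let $\lambda$ be the halved value, $A=A_\lambda$, and $A_j=H^{(j)}+\lambda I$. Then $\frac12A\preceq A_j\preceq\frac32A$. The invariant for $2\lambda$ gives $\frac12A^{-1}\preceq P\preceq\Lambda A^{-1}$. Thus $C_j=P^{1/2}A_jP^{1/2}$ has its spectrum in $[1/4,3\Lambda/2]$.

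First suppose that the $w_j$ are computed exactly. Since $P^{1/2}C_j^{-1}P^{1/2}=A_j^{-1}$, they are independent centered Gaussians with covariances
$$\Sigma_j=e^{-tH^{(j)}}A_j^{-1}.$$
These two factors commute, and $I-e^{-tH^{(j)}}\preceq tA_j$. Therefore
$$\tfrac23A^{-1}-tI\preceq A_j^{-1}-tI\preceq\Sigma_j\preceq2A^{-1}.\tag{2}$$
All but $k$ eigenvalues of $H^{(j)}$ are at least $1/(2\kappa_0)$, so
$$\operatorname{tr}(A\Sigma_j)\le2\operatorname{tr}e^{-tH^{(j)}}\le2(k+1).$$
Apply Lemma III.3 to $\xi_j=A^{1/2}w_j$. Except with probability $e^{-6L}$,
$$\Big\|A^{1/2}\,\frac1m\sum_j(w_jw_j^\top-\Sigma_j)\,A^{1/2}\Big\|\le\frac14 .\tag{3}$$

To compute $w_j$, use Lemma III.2 twice with $\Gamma=2\Lambda$. The first use has $T=C_j-I/4$ and $\psi(z)=(z+1/4)^{-1/2}$. The second has $T=tH^{(j)}/2$ and $\psi(z)=e^{-z}$. Except with probability $e^{-6L}$, all $\|g_j\|$ are $e^{O(L)}$. Taking $\zeta=e^{-C'L}$ with $C'$ large, the computed vectors then satisfy (3) with $1/3$ in place of $1/4$. The number of products is $O(\sqrt\Lambda L)$, as claimed.

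By (2) and $A\preceq2I$, the new preconditioner satisfies
$$3\big(\tfrac23-\tfrac13\big)I\preceq A^{1/2}PA^{1/2}\preceq3\big(2+\tfrac13+2t\big)I,$$
which is (1). ∎

**Theorem 1.** *Under Assumptions II.1 and II.2, CrossPre is an $M$-model method of accuracy $\varepsilon$ with $b,b'=O(L)$. Its number of rounds is*
$$O\Big(\sqrt{\kappa_0}\,\Big(1+\frac kM+\frac{\rho k}K\Big)L^5\Big).$$

*Proof.* There are at most $2L$ stages. By Lemmas III.1 and III.4, (1) holds throughout with probability at least $0.9$. At the end, $H\preceq A_\lambda\preceq2H$, so $P^{1/2}HP^{1/2}$ has its spectrum in $[1/2,\Lambda]$.

The exact value of Line 5 is $H^{-1}\bar c$. Lemma III.2, with $T=P^{1/2}HP^{1/2}-I/4$ and $\psi(z)=(z+1/4)^{-1}$, computes it to error $\sqrt\varepsilon$ in $O(\sqrt\Lambda L)$ rounds. Since $H\preceq I$, this gives accuracy $\varepsilon$.

Within a stage, one product for each of the $m$ models takes $\lceil m/q\rceil\le1+m/M+2ms/K$ rounds. Multiplying by the numbers of products and stages proves the bound. ∎

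For constant $\kappa_0$ and $\rho$, Theorem 1 shows that $K$ middleware models handle $K$ flat directions in polylogarithmically many rounds. The full condition number $\kappa$ enters only through its logarithm.

## IV. Lower Bound and Separation

We now ask whether any method can match CrossPre with fewer models. In this section $k$ is large, $\ell\ge k^{10}$, and $o(1)$ terms vanish as $k\to\infty$, uniformly in $\ell$ and in the method. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries.

### A. Hard Instance Settings

Let $d=k+2\ell$ and write $w=(p,y,z)\in\mathbb R^k\times\mathbb R^\ell\times\mathbb R^\ell$. If $d-k$ is odd, add one dummy coordinate and append it to the residual $r_1$ below.

Let $X,Y\in\mathbb R^{\ell\times k}$ have independent uniform entries $\pm\ell^{-1/2}$. Let $B\in\mathbb R^{\ell\times\ell}$ be an independent standard Gaussian matrix, and let $e$ be the first basis vector of $\mathbb R^k$. Define
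$$r_1=y-Yp,\qquad r_2=X^\top z-e,\qquad r_3=z-By/\sqrt\ell,$$
$$\phi_1=\tfrac1{40}\big(\|r_1\|^2+\|r_2\|^2\big),\qquad\phi_2=\tfrac1{40}\|r_3\|^2,\qquad Q=X^\top BY .$$

Given $3\le\rho\le K$, put $K_2=\lceil K/\rho\rceil$ and $K_1=K-K_2\ge K/2$. There are $K_1$ clients of *type 1*, with data $(X,Y)$ and loss $(K/K_1)\phi_1$. There are $K_2$ clients of *type 2*, with data $B$ and loss $(K/K_2)\phi_2$. Thus $F=\phi_1+\phi_2$.

We call the instance *regular* if all singular values of $X$ and $Y$ are within $k^{-3}$ of $1$, $\|B\|\le3\sqrt\ell$, and $\sigma_{\min}(Q)\ge1/k$.

We use the following standard facts.

- **(F1)** An $n\times n$ standard Gaussian matrix $G$ satisfies $\Pr[\|G\|>3\sqrt n]\le e^{-\Omega(n)}$ [25] and $\Pr[\sigma_{\min}(G)\le x]\le2.35x\sqrt n$ [26].
- **(F2)** With probability at least $1-2e^{-x^2}$, all singular values of $X$ are within $O((\sqrt k+x)/\sqrt\ell)$ of $1$ [25, Thm. 4.6.1]. In particular, they are within $k^{-3}$ of $1$ with probability at least $1-1/\ell$.
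- **(F3)** A law on $\{\pm1\}^n$ with relative entropy $D$ from the uniform law can be coupled to it with expected Hamming distance at most $\sqrt{nD/2}$ [27].
- **(F4)** Let a law have density $h$ with respect to the standard Gaussian. Put $D=\mathbb E\log h$ and $J=\mathbb E\|\nabla\log h\|^2$, with expectations under that law. Then $D\le J/2$. Along the Ornstein–Uhlenbeck flow, $D$ has derivative $-J$ and $J$ is nonincreasing [28, Ch. 5]. Hence the value of $J$ at time $\theta$ is at most the initial value of $D$ divided by $\theta$.
- **(F5)** Under the standard Gaussian measure, a $1$-Lipschitz function has variance at most $1$. The $\delta$-neighborhood of a set of measure $\Phi(x)$ has measure at least $\Phi(x+\delta)$, where $\Phi$ is the normal distribution function [28].

Fix polar decompositions $X=\bar X(X^\top X)^{1/2}$ and $Y=\bar Y(Y^\top Y)^{1/2}$, where $\bar X$ and $\bar Y$ have orthonormal columns. Then
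$$Q=(X^\top X)^{1/2}\,\bar Q\,(Y^\top Y)^{1/2},\qquad\bar Q=\bar X^\top B\bar Y,\tag{4}$$
and $\bar Q$ is standard Gaussian. By (F1) and (F2), the instance is regular with probability $1-o(1)$.

**Lemma IV.1.** *A regular instance satisfies Assumptions II.1 and II.2 with $\kappa_0=220$ and $\kappa=d^2$. Moreover, $F^\star=0$ and*
$$\|Qp/\sqrt\ell-e\|\le45\sqrt{F(w)}\quad\text{for all }w.\tag{5}$$

*Proof.* Write $r=(r_1,r_2,r_3)$, so that $F=\|r\|^2/40$. Substitution gives
$$Qp/\sqrt\ell-e=r_2-X^\top r_3-X^\top Br_1/\sqrt\ell .\tag{6}$$
The right side has norm at most $\|r_2\|+2\|r_3\|+6\|r_1\|\le7\|r\|$, which proves (5). Since $Q$ is invertible, all residuals can vanish together.

To study $H$, replace $e$ by $0$. Then $w^\top Hw=\|r\|^2/20$ and $\|r\|^2\le15\|w\|^2$, so $H\preceq I$. On the subspace $p=0$, which has codimension $k$, we have $y=r_1$ and $\|z\|\le\|r_3\|+3\|r_1\|$. Hence $\|w\|^2\le11\|r\|^2$ there, and at most $k$ eigenvalues are below $1/220$.

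For general $w$, (6) gives $\|p\|\le7k\sqrt\ell\,\|r\|$. Thus $\|w\|=O(k\sqrt\ell)\|r\|$ and $H\succeq d^{-2}I$. Finally, $\|c_i\|\le1$, and $H_i\preceq\max\{K/K_1,K/K_2\}H\preceq\rho H$. ∎

### B. Proofs of Key Lemmas

By (5), the server must solve a linear system in $Q$. We will show that, after too little downlink communication, $Q$ still has a substantial chance of being nearly singular from the server's point of view. This conflicts with holding a short solution. We start with two properties of shifted Gaussian matrices; see [29] for related estimates of their least singular values.

**Lemma IV.2.** *Let $A\in\mathbb R^{n\times n}$ and let $G$ be standard Gaussian. Then*
$$|\mathbb E\operatorname{sign}\det(A+G)|\le|\det A|/\sqrt{n!}\,.$$
*If $n\ge4$ and $\|A\|_F^2\le n^2/4$, then $\Pr[\sigma_{\min}(A+G)\le\delta]\ge\delta/11$ for all $0<\delta\le1$.*

*Proof.* We first derive an identity of Hecke–Bochner type (cf. [30]). Let $Z=A+G$, and let $\hat Z$ be $Z$ with two independent standard Gaussian rows appended.

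Fix $T\succeq0$ and tilt the law of $Z$ by $e^{-\operatorname{tr}(TZ^\top Z)/2}$. The rows remain independent, and the mean becomes $A(I+T)^{-1}$. The determinant is multilinear in the rows. Also, a standard Gaussian vector $g$ has $\mathbb Ee^{-g^\top Tg/2}=\det(I+T)^{-1/2}$. Therefore
$$\mathbb E\big[\det Z\;e^{-\operatorname{tr}(TZ^\top Z)/2}\big]=\frac{\det A}{\det(I+T)}\,\mathbb Ee^{-\operatorname{tr}(TZ^\top Z)/2}=\det A\cdot\mathbb Ee^{-\operatorname{tr}(T\hat Z^\top\hat Z)/2}.$$
A finite signed measure on the positive semidefinite cone is determined by its Laplace transform. Integrating $\det^{-1/2}$ against the two measures above gives
$$\mathbb E\operatorname{sign}\det Z=\det A\cdot\mathbb E\det(\hat Z^\top\hat Z)^{-1/2}.$$

Now $\det(\hat Z^\top\hat Z)^{1/2}$ is the product of the distances from each column of $\hat Z$ to the span of the earlier columns. Given those columns, the $j$-th squared distance is a noncentral chi-square with $\nu=n+3-j$ degrees of freedom. It stochastically dominates the central one, whose reciprocal has mean $1/(\nu-2)$. So the reciprocal distance has conditional mean at most $(\nu-2)^{-1/2}$. Multiplying these bounds proves the first claim.

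For the second claim, the AM–GM inequality gives $|\det A|\le(n/4)^{n/2}$, and $n!\ge(n/\mathrm e)^n$. The mean sign thus has modulus at most $(\mathrm e/4)^{n/2}\le1/2$. Hence $\mathcal D=\{G:\det(A+G)>0\}$ has measure in $[1/4,3/4]$. By (F5), its $\delta$-neighborhood in the Frobenius norm adds measure at least $\delta\,\Phi'(1.68)\ge\delta/11$. For each added point $G$, the intermediate value theorem puts $A+G$ within $\delta$ of a singular matrix. ∎

Fix $\gamma=10^{-3}$. Call a triple $(A,R_1,R_2)$ of $k\times k$ matrices *admissible* if
$$\|R_i\|\le1,\qquad\|R_i-I\|_F\le\gamma\sqrt k,\qquad\|A\|_F^2\le5\gamma k^2 .$$

**Lemma IV.3.** *Let $(A,R_1,R_2)$ be admissible and let $Z=A+R_1GR_2$, with $G$ standard Gaussian. For all $v\in\mathbb R^k$, $\eta>0$ and $0<\delta\le1$,*
$$\Pr\big[\sigma_{\min}(Z)\le\delta,\ \|Zv-e\|\le\eta\big]\ge\frac\delta{11}\Pr\big[\|Zv-e\|<\eta\big].$$

*Proof.* Each $R_i$ is a contraction with at most $4\gamma^2k$ singular values below $1/2$, and we use only these properties. We may assume that both are invertible. Otherwise, replace their zero singular values by positive numbers tending to zero. The inequality passes to the limit because the left event is closed and the right event is open.

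Write $Z=R_1WR_2$, where $W=R_1^{-1}AR_2^{-1}+G$. Since the $R_i$ are contractions, $\sigma_{\min}(Z)\le\sigma_{\min}(W)$. Each $R_i^{-1}$ is a matrix of norm at most $2$ plus a matrix of rank at most $4\gamma^2k$. Hence
$$W=A'+E+G,\qquad\|A'\|_F^2\le16\|A\|_F^2\le0.08k^2,\qquad\operatorname{rank}E\le8\gamma^2k .$$

Let $V=\ker E\cap(R_2v)^\perp$, which has dimension $n\ge0.8k$. Condition on the restriction of $G$ to $V^\perp$. This fixes $Zv$ and the subspace $W(V^\perp)$. Choose an $n$-dimensional subspace $U$ orthogonal to $W(V^\perp)$, and let $U,V$ also denote matrices of orthonormal bases.

For $u\in U$ we have $W^\top u\in V$. Therefore
$$\sigma_{\min}(W)\le\sigma_{\min}(U^\top WV)=\sigma_{\min}(U^\top A'V+U^\top GV).$$
Conditionally, $U^\top GV$ is standard Gaussian and $\|U^\top A'V\|_F^2\le n^2/4$. By Lemma IV.2, $\sigma_{\min}(Z)\le\delta$ has conditional probability at least $\delta/11$, whatever the value of $Zv$. ∎

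Now let Alice hold $(X,Y)$ and let Bob hold $B$. Consider deterministic protocols with a fixed schedule of message lengths and any number of rounds. Call such a protocol *short* if
$$\text{Alice sends at most }c_0k\ell\text{ bits},\qquad\text{Bob sends at most }\ell^2/k^{10}\text{ bits},$$
where $c_0=(\gamma^2/1600)^2$. Put $\delta=k^{-3/2}$.

**Lemma IV.4.** *For every short protocol, an enlarged probability space carries a random variable $\mathcal V$ and a $k\times k$ standard Gaussian matrix $\tilde Q$ with the following properties. The variable $\mathcal V$ determines Alice's input, the transcript, and a triple $(A,R_1,R_2)$. Moreover:*

*(a) $\|\tilde Q-Q\|\le5\delta$ with probability $1-o(1)$.*

*(b) Let $Q^\circ=A+R_1G^\circ R_2$, where $G^\circ$ is standard Gaussian and independent of $\mathcal V$. The laws of $(\mathcal V,\tilde Q)$ and $(\mathcal V,Q^\circ)$ are within $3k^{-2}$ in total variation.*

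*(c) The triple is admissible with probability at least $0.99-o(1)$.*

*Proof.* Let $\Pi$ be the transcript. The inputs that produce a given transcript form a product set, so $(X,Y)$ and $B$ remain independent given $\Pi$. Independence of the inputs also gives $I(X,Y;\Pi)\le I(X,Y;\Pi\mid B)$. The latter is at most the number of bits Alice sends, since those bits and $B$ determine $\Pi$. The same argument applies to Bob. In nats,
$$I(X,Y;\Pi)\le c_0k\ell,\qquad I(B;\Pi)\le\ell^2/k^{10}.\tag{7}$$

*Coupling Alice's input.* Given $\Pi$, use (F3) and fresh randomness to couple $(X,Y)$ with a pair $(X',Y')$ that has the original uniform law. Given $\Pi$, all four matrices are independent of $B$. Since the conditional law of $(X',Y')$ does not depend on $\Pi$, this pair is independent of $(\Pi,B)$.

By (7) and Jensen's inequality, the two pairs differ in at most $\sqrt{c_0}\,k\ell$ entries on average. Each such entry contributes $4/\ell$ to the squared distance. By Markov's inequality, with probability at least $0.99$,
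$$\|X-X'\|_F^2+\|Y-Y'\|_F^2\le400\sqrt{c_0}\,k=\gamma^2k/4.\tag{8}$$
Let $\bar X',\bar Y'$ be the polar factors of $X',Y'$. By (F2), $\bar X'\bar X'^\top\preceq4X'X'^\top$ except with probability $1/\ell$. Since $\mathbb EX'X'^\top=(k/\ell)I$, we obtain
$$\mathbb E\bar X'\bar X'^\top\preceq(5k/\ell)I,\tag{9}$$
and likewise for $\bar Y'$.

*Smoothing Bob's input.* Let $\theta=k^{-4}$, and let $\Xi$ be a fresh $\ell\times\ell$ standard Gaussian matrix. Define
$$\tilde B=e^{-\theta}B+\sqrt{1-e^{-2\theta}}\;\Xi,\qquad\tilde Q=\bar X^\top\tilde B\bar Y .$$
Unconditionally, $\tilde B$ is standard Gaussian and independent of $(X,Y)$, so $\tilde Q$ is standard Gaussian. By (4), (F1) and (F2), with probability $1-o(1)$,
$$\|\tilde Q-Q\|\le3\sqrt k\,\big(\theta+\sqrt{2\theta}+3k^{-3}\big)\le5\delta .$$
This proves (a). Let $h_\Pi$ be the density of $\tilde B$ given $\Pi$, relative to the standard Gaussian. By (F4) and (7),
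$$\mathbb E\|\nabla\log h_\Pi(\tilde B)\|_F^2\le I(B;\Pi)/\theta\le\ell^2/k^6.\tag{10}$$

*Finding the unexplored block.* Define
$$G=\bar X'^\top\tilde B\bar Y',\qquad N=\tilde B-\bar X'G\bar Y'^\top,\qquad\mathcal V=(\Pi,X,Y,X',Y',N).$$
Then $\tilde Q=A+R_1GR_2$, where
$$A=\bar X^\top N\bar Y,\qquad R_1=\bar X^\top\bar X',\qquad R_2=\bar Y'^\top\bar Y .$$
Given $(\Pi,X,Y,X',Y')$, the matrix $\tilde B$ still has relative density $h_\Pi$, and $G,N$ are its coordinates in two complementary orthogonal subspaces. Hence, given $\mathcal V$, the relative density of $G$ is proportional to $h_\Pi(N+\bar X'G\bar Y'^\top)$. By (F4), the expected relative entropy of this conditional law from the standard Gaussian is at most
$$\frac12\,\mathbb E\big\|\bar X'^\top\,\nabla\log h_\Pi(\tilde B)\,\bar Y'\big\|_F^2\le\frac12\Big(\frac{5k}\ell\Big)^2\frac{\ell^2}{k^6}=\frac{25}{2k^4}.$$
Here we used (9), (10), and the mutual independence of $X'$, $Y'$ and $(\Pi,\tilde B)$. Pinsker's inequality puts $(\mathcal V,G)$ within $2.5k^{-2}$ of $(\mathcal V,G^\circ)$ in total variation. This proves (b).

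*Checking admissibility.* The $R_i$ are contractions. By (8) and (F2), with probability at least $0.99-o(1)$,
$$\|R_1-I\|_F\le\|\bar X'-\bar X\|_F\le\gamma\sqrt k/2+2k^{-5/2}\le\gamma\sqrt k,$$
and the same holds for $R_2$.

Let $\mathcal B$ be the event that these two bounds hold but $\|A\|_F^2>5\gamma k^2$. On $\mathcal B$,
$$\mathbb E\big[\|Q^\circ\|_F^2\mid\mathcal V\big]=\|A\|_F^2+\|R_1\|_F^2\|R_2\|_F^2\ge\big(5\gamma+(1-\gamma)^4\big)k^2\ge(1+\gamma)k^2 .$$
By (F5), $\|Q^\circ\|_F$ has conditional variance at most $1$. So on $\mathcal B$, the inequality $\|Q^\circ\|_F^2>(1+\gamma/2)k^2$ has conditional probability $1-o(1)$. Its overall probability is $o(1)$, by (b) and because $\tilde Q$ is standard Gaussian. Thus $\Pr[\mathcal B]=o(1)$, which proves (c). ∎

**Lemma IV.5.** *For large $k$, Alice's output in any short protocol satisfies $F(\hat w)\le k^{-3}$ with probability less than $0.65$.*

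*Proof.* Suppose otherwise. Let $v=\hat p/\sqrt\ell$, where $\hat p$ is the first block of $\hat w$. This vector is determined by $\mathcal V$.

The norm $\|\tilde Q^{-1}e\|$ is the reciprocal of the distance from the first row of $\tilde Q$ to the span of the others. It is distributed as $1/|g|$ with $g\sim\mathcal N(0,1)$, so it is at most $100$ with probability at least $0.99$. Combine this with (5), (F1) and Lemma IV.4(a). With probability at least $0.64-o(1)$,
$$\|\tilde Qv-e\|\le(45+5\|v\|)\delta,\qquad\|v\|\le100+k\|\tilde Qv-e\| .$$
Since $k\delta\to0$, these inequalities imply $\|v\|\le101$ and $\|\tilde Qv-e\|<600\delta$.

By Lemma IV.4(b) and (c), with probability at least $1/2$, the triple is admissible, $\|v\|\le101$, and $\|Q^\circ v-e\|<600\delta$. Apply Lemma IV.3 given $\mathcal V$, and then use (b) again:
$$\Pr\big[\|v\|\le101,\ \|\tilde Qv-e\|\le600\delta,\ \sigma_{\min}(\tilde Q)\le\delta\big]\ge\frac\delta{22}-\frac3{k^2}=\Big(\frac1{22}-o(1)\Big)\delta.\tag{11}$$

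We now bound the same probability from above. Let $u$ be the left singular vector of $\tilde Q$ for its least singular value, with a random sign. On the event in (11),
$$|\langle u,e\rangle|\le\|\tilde Qv-e\|+\|\tilde Q^\top u\|\,\|v\|\le701\delta .$$
By rotation invariance, $u$ is uniform on the sphere and independent of the singular values. The density of $\langle u,e\rangle$ is $O(\sqrt k)$. By (F1), the event therefore has probability at most
$$2.35\,\delta\sqrt k\cdot O(\delta\sqrt k)=O(\delta/\sqrt k).$$
This contradicts (11). ∎

### C. Comparison of Round Complexity

**Theorem 2.** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, $3\le\rho\le K$, $d\ge9Kb'k^{11}$, $\kappa_0\ge220$, $\kappa\ge d^2$ and $\varepsilon\le k^{-3}$. Every $M$-model method of accuracy $\varepsilon$ under Assumptions II.1 and II.2 needs at least*
$$\frac cb\Big(\frac kM+\frac{\rho k}K\Big)$$
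*rounds. This holds even if the method is required to succeed only on regular instances.*

*Proof.* Regular instances satisfy the assumptions by Lemma IV.1. Suppose that a method succeeds on them in $R$ rounds. On the random instance, it succeeds with probability at least $2/3-o(1)$. Fix its random bits so that this probability is at least $0.65$.

Let Alice simulate the server and the type-1 clients, and let Bob simulate the type-2 clients. In each round, Bob's clients receive at most $\mu=\min\{M,K_2\}$ distinct messages. Alice sends these messages and the assignment of messages to clients, using at most $\mu bd+\mu K\le2\mu bd$ bits. Bob answers with at most $Kb'd$ bits.

We have $d\le3\ell$ and $\ell\ge k^{10}$. Suppose that $R\le c_0k/(6\mu b)$. Then Alice sends at most $c_0k\ell$ bits in total, and Bob sends at most
$$kKb'd\le d^2/(9k^{10})\le\ell^2/k^{10}.$$
The protocol is short, which contradicts Lemma IV.5. Hence $R>c_0k/(6\mu b)$. Since $K_2\le2K/\rho$, we have $1/\mu\ge\frac13(1/M+\rho/K)$, and the bound follows. ∎

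For constant $\kappa_0$ and $b,b'=\Theta(L)$, Theorems 1 and 2 show that the optimal number of rounds in this regime is
$$\widetilde\Theta\Big(1+\frac kM+\frac{\rho k}K\Big),$$
where the tilde hides powers of $L$. A one-to-multi server needs $\widetilde\Theta(k)$ rounds and gains nothing from more clients. Additional middleware models give a linear speedup until $M$ reaches $\min\{k,K/\rho\}$. On the hard instances, the logarithms can be removed from the comparison.

**Theorem 3.** *Let $K$ be large, and set $k=\lfloor K/3\rfloor$, $\rho=3$, $d=K^{14}$ and $\varepsilon=k^{-3}$. Let $C\log K\le b'\le K^2$, where $C$ is a large absolute constant. On regular instances:*

1. *A multi-to-multi method attains accuracy $\varepsilon$ in two rounds, already with $b=1$.*
2. *Every one-to-multi method of accuracy $\varepsilon$ needs $\Omega(K/b)$ rounds.*

*Conversely, on any family of problems, an $R$-round multi-to-multi method can be simulated by a $KR$-round one-to-multi method with the same $b$ and $b'$.*

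*Proof.* Each type has at least $k$ clients. In the first round, the $j$-th type-1 client uploads the $2\ell$ signs of the $j$-th columns $X_j$ and $Y_j$.

In the second round, the server sends the model $(0,Y_j,0)$ to the $j$-th type-2 client, which takes $\ell$ bits. The client returns its rounded gradient. The $z$-block of this gradient is a known multiple of $BY_j/\sqrt\ell$. The server thus obtains a matrix $D$ with $\|D-BY/\sqrt\ell\|\le d^{-3}$.

It follows that $\sigma_{\min}(X^\top D)\ge1/(2k\sqrt\ell)$. The server computes $p=(X^\top D)^{-1}e$ and outputs $(p,Yp,Dp)$. Then $r_1=r_2=0$ and $\|r_3\|\le2k\sqrt\ell\,d^{-3}$, so $F\le\varepsilon$. This proves the first claim.

The second claim is Theorem 2 with $M=1$. For the converse, the server replaces each round by $K$ rounds and serves one client in each. ∎

The two schemes are thus separated by $\Theta(K)$ when $b$ is constant. When both directions use $\Theta(\log d)$ bits per coordinate, the comparison is two rounds against $\Omega(K/\log K)$.

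### D. Discussion

#### 1) Source of the Gain

The lower bound allows a single-model server to read the type-1 data in full. It also allows the other clients to upload far more than $K$ models. The bottleneck is the variety of the downlink: the clients must collectively receive $\Omega(kd)$ bits, and repeated copies of one global model add no information.

#### 2) Limitations

Our results concern training error for quadratic losses. They establish the advantage of the multi-to-multi scheme, but they do not analyze the particular fusion rule of [1] or explain its test accuracy on neural networks. The lower bound uses non-IID clients and a dimension that is a large polynomial in $k$ and $K$. Some condition on the dimension is necessary, since clients can upload their Hessians when $d$ is small, but we have not optimized the exponents. We also do not prove that the factor $\sqrt{\kappa_0}$ in Theorem 1 is optimal.

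## V. Conclusions

The number of distinct models dispatched per round is a resource that local computation, client memory and compression cannot replace. For high-dimensional least squares with $k$ flat directions and constant $\kappa_0$ and $\rho$, it determines the round complexity $\widetilde\Theta(1+k/M)$. Restricting the server to one global model can cost a factor proportional to the number of clients. It remains open whether a comparable gap occurs when all clients sample from the same distribution.
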